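# POLYNOMIAL-TIME COMPUTATION OF NONDEGENERATE LOCAL MINIMIZERS FOR SLIGHTLY PERTURBED NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider inequality constrained programs whose functions have Lipschitz second derivatives and whose nearly feasible points form a bounded set. No convexity, constraint qualification, strict complementarity or second order condition is assumed. Given a feasible point and a tolerance $\sigma$, a deterministic algorithm changes the right-hand sides and the linear term of the objective by at most $\sigma$, and returns an exact strict local minimizer of the changed problem. Linear independence, strict complementarity and second order sufficiency all hold there. Both the work and the reciprocals of the margins in these conditions are polynomial in the numbers of variables and constraints, in $1/\sigma$, and in a bound on the data. Started at this point, Newton's method converges quadratically, with one fixed active set, for every further such change in a ball of inverse polynomial radius.

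The algorithm minimizes a single penalty function. If that function is minimized globally, which need not be possible in polynomial time, the solutions obtained are unique global minimizers. This gives a density form of the Spingarn–Rockafellar theorem with polynomial dependence on the dimension. An example shows that no such bound is possible if equality constraints are kept as equalities instead of being relaxed to intervals.

AMS Subject Classifications: 90C30, 90C31, 90C60, 65K05

Key Words: Nonlinear programming, penalty methods, degeneracy, backward error, complexity

## SIGNIFICANCE AND EXPLANATION

The classical fast methods for constrained optimization require a nondegenerate solution. It has long been known that small changes in the data remove degeneracy. That fact does not tell us how much nondegeneracy is gained, or how long a method must run to reach the region of fast convergence. We show that, for smooth bounded inequality constrained problems with a known feasible point, both questions have polynomial answers when the method itself chooses the changes.

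## 1) INTRODUCTION, GENERAL DESCRIPTION OF THE METHOD

Best, Bräuninger, Ritter and Robinson [3] minimize a quartic penalty function, predict the active constraints, and then apply Robinson's method [16] with equality constraints only. They prove that the penalty phase is eventually left for good, provided that the iterates converge to a point satisfying three conditions: linear independence of the active gradients, strict complementarity, and second order sufficiency. No bound is given on the penalty parameters or on the work needed to reach that stage.

For the given problem itself, a general polynomial bound cannot be expected. Even for quadratic programs, it is NP-hard to find a point near a local minimizer [1] and CLS-complete to find an exact Kuhn–Tucker point [9]. We therefore ask the question of backward error analysis: can one efficiently reach an exact, well conditioned solution of a problem within a prescribed distance of the given one?

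We allow only the two classical perturbations, a linear term in the objective and a change in the right-hand sides. For inequality constraints, Lipschitz second derivatives, a bounded region and a feasible starting point, the answer is yes.

* In work polynomial in the dimensions, the data bound and $1/\sigma$, the algorithm produces a perturbation of size at most $\sigma$ and a solution satisfying all three conditions with inverse polynomial margins (Theorem 1). One penalty parameter, fixed in advance, suffices.
* The active set remains correct, and Newton's method converges quadratically, throughout a ball of perturbations of inverse polynomial radius (Theorem 2).
* If the penalty function is minimized globally, each of these solutions is the unique global minimizer of its problem (Theorem 3).

The difficulty is that linear independence and second order sufficiency work against each other. The constraint gradients cannot be altered by our perturbations, so dependent constraints must be relaxed and their multipliers transferred to other constraints. This changes the Hessian of the Lagrangian by an amount that is not small, and it can turn a minimizer into a saddle point (Example 1).

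The new step precedes this transfer. We move a very short distance so as to maximize, roughly, a regularized determinant of the constraint Jacobian. At such a point every approximate dependence among the gradients is also an approximate dependence among the Hessians, restricted to the approximate null space (Lemma 2). Multipliers can then be transferred safely. No gap in the singular values is needed, which is what keeps the bounds polynomial.

The closest earlier result is that of Spingarn and Rockafellar [18]. Using Sard's theorem, they showed that for $C^n$ constraints and almost every perturbation, all local minimizers satisfy the three conditions; see [7] for semi-algebraic problems. Their conclusion covers more perturbations and more minimizers than ours, but gives neither margins nor an algorithm. Quantitative forms of Sard's theorem [20] do not give bounds polynomial in the dimension, and Example 2 shows that for general systems of equations no such bound exists. Worst-case analyses such as [4, 14] deliver approximate necessary conditions, not sufficient ones. Local methods for degenerate problems, such as [19], assume a second order condition and a good starting point. Random perturbations are used in [6] to obtain complexity bounds in convex and gradient dominated settings.

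Several ingredients are known. Viewing a computed point as an exact solution of a perturbed problem goes back to [8, 17], and deliberate perturbation is used for active set prediction in linear programming in [5]. The quartic penalty comes from [3]; see [2] for its use in second order conditions. Subtracting a small quadratic is the familiar farthest point device. Step 3 below combines basis recovery [15] with maximum volume selection [12]. Lemma 2 is a stable version of Flanders' observation [11] that, at a matrix of maximal rank in a linear space, every member of the space maps the kernel into the range. Its proof treats entries of an inverse as rational functions of low degree, in the spirit of [13].

The perturbation is chosen by the algorithm, and nothing is claimed for the unperturbed problem or for a random perturbation. The exponents are large and have not been optimized. Section 6 gives examples; no numerical tests are reported.

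For vectors and matrices, a prime denotes transposition. Norms are Euclidean unless marked otherwise.

## 2) FORMULATION OF THE PROBLEM

For $c\in E^n$ and $b\in E^m$, with $m\ge1$, consider

$$\mathrm{PR}(c,b):\qquad \min\{f(x)-c'x \mid h_i(x)\le b_i,\ i=1,\dots,m\}.$$

The given problem is $\mathrm{PR}=\mathrm{PR}(0,0)$. An equality constraint is entered as two inequalities, so that after perturbation it becomes a short interval.

Let $A_J(x)$ be the matrix with rows $\nabla h_i(x)'$, $i\in J$, and let

$$W(x,u)=\nabla^2f(x)+\sum_i u_i\nabla^2h_i(x).$$

Our multipliers are nonnegative, which is opposite to the convention of [3].

A point $x$ is a *nondegenerate solution of* $\mathrm{PR}(c,b)$ *with margin* $\delta>0$, active set $B$ and multipliers $v$, if $v_i=0$ for $i\notin B$,

$$\nabla f(x)+A_B(x)'v_B=c,\qquad h_B(x)=b_B,$$

and

a) $\|A_B(x)'y\|\ge\delta\|y\|$ for all $y$,

b) $v_i\ge\delta$ for $i\in B$, and $b_i-h_i(x)\ge\delta$ for $i\notin B$,

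c) $z'W(x,v)z\ge\delta\|z\|^2$ whenever $A_B(x)z=0$.

Such a point is a strict local minimizer [10].

An *evaluation* returns the values, gradients and Hessians of $f,h_1,\dots,h_m$ at one point. *Work* counts evaluations, real arithmetic operations, comparisons and square roots.

## 3) THE ALGORITHM

We translate the starting point to the origin and make one standing assumption.

**Assumption 1.** A number $L\ge2$ is known with the following properties.

i) On $D=\{x\mid\|x\|\le L\}$ the functions $f,h_1,\dots,h_m$ are twice continuously differentiable. Their values, gradients and Hessians have norm at most $L$, and their Hessians have Lipschitz constant $L$.

ii) If $h_i(x)\le\|h(0)_+\|+1$ for all $i$, then $\|x\|\le L-1$.

Fix a tolerance $\sigma\in(0,1]$ and put

$$N=n+m+L+\frac1\sigma,\qquad \gamma=\frac{\sigma}{4L^2},\qquad \eta=\frac{\gamma}{8mL},\qquad \mu=3L\Big(\frac4\sigma\Big)^4 .$$

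The measure of infeasibility and the penalty function are

$$\varphi(x)=\Big(\sum_i\big(h_i(x)-\sigma/4\big)_+^4\Big)^{1/4},\qquad P(x)=f(x)-\gamma\|x\|^2+\mu\varphi(x)^4 .$$

By *procedure* $\Psi$ we mean any method that returns $\hat x\in D$ with

$$P(\hat x)\le P(0),\qquad \|\nabla P(\hat x)\|\le\gamma,\qquad z'\nabla^2P(\hat x)z\ge-\gamma\|z\|^2\ \text{ for all } z. \tag{1}$$

Lemma 1 supplies a polynomial one.

Let $\Lambda=N^{k_0}$, where $k_0$ is a sufficiently large absolute constant. We write $s\lesssim t$ if $s\le N^\alpha t$ for an absolute constant $\alpha$ that does not depend on $k_0$, and $O(t)$ for a quantity whose norm is $\lesssim t$. Only finitely many such estimates occur. We may therefore choose $k_0$ so that every factor $N^\alpha$ below is at most $\Lambda^{1/4}$.

**Step 0:** Set $r=\Lambda^{-4}$, $\varepsilon=\Lambda^{-5}$, $\beta=\varepsilon^4$ and $\rho=\Lambda^{-100}$.

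**Step 1:** Use $\Psi$ to compute $\hat x$. If $\varphi(\hat x)>\sigma/4$, stop. Otherwise set

$$I=\{i\mid h_i(\hat x)>\sigma/4\},\qquad \hat u_i=4\mu\big(h_i(\hat x)-\sigma/4\big)^3\quad(i\in I).$$

From here on, multiplier vectors are indexed by $I$ and extended by zero.

**Step 2:** For $d\in E^n$ let $G(d)$ have rows $(\nabla h_i(\hat x)+\nabla^2h_i(\hat x)d)'$, $i\in I$. Define the following matrix of order $\nu=|I|+n$:

$$K(d)=\begin{pmatrix}\varepsilon\,\mathrm{Id}&G(d)\\ G(d)'&-\varepsilon\,\mathrm{Id}\end{pmatrix}.$$

Start with $d=0$. As long as there are a coordinate vector $e_j$ and an integer $k$ with $|k|\le\nu$ such that

$$|\det K(d+kre_j)|>2\,|\det K(d)|,$$

replace $d$ by $d+kre_j$. Then set $\bar x=\hat x+d$, $a_i=\nabla h_i(\bar x)$, $A_J=A_J(\bar x)$ and $A=A_I$.

**Step 3a:** Set $S=I$ and $u_i=\hat u_i+\eta$ for $i\in I$. As long as some $a_i$, $i\in S$, lies within $\varepsilon$ of the span of $\{a_j\mid j\in S\setminus\{i\}\}$, do the following.

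* From this relation form $y$, supported on $S$, with $\|y\|_1=1$, $\|A'y\|\le\varepsilon$ and $\sum y_i\le0$.
* Replace $u$ by $u+ty$, where $t\ge0$ is as large as $u+ty\ge0$ permits.
* Delete from $S$ one index for which now $u_i=0$.

**Step 3b:** Set $B=S$. Let $\delta_i$ denote the distance from $a_i$ to the span of $\{a_j\mid j\in B\setminus\{i\}\}$, for the current $B$. As long as possible, either add to $B$ an index $i\in I\setminus B$ with $\delta_i>2\varepsilon$, or delete from $B$ an index $i\in B\setminus S$ with $\delta_i<\varepsilon/2$.

**Step 4:** Set $v_i=u_i+\eta$ for $i\in B$ and $v_i=0$ otherwise. Return $\bar x$, $B$, $v$ and

$$c=\nabla f(\bar x)+A'v,\qquad
b_i=\begin{cases}h_i(\bar x)&i\in B,\\ h_i(\bar x)+\beta&i\in I\setminus B,\\ \sigma/4+\Lambda^{-2}&i\notin I.\end{cases}$$

## 4) CONVERGENCE

Four lemmas, one for each of Steps 1 to 4, lead to Theorem 1. In Lemmas 2 to 4 it is understood that the algorithm has not stopped in Step 1.

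**Lemma 1**

i) Procedure $\Psi$ can be carried out with work polynomial in $N$. Every $\hat x\in D$ satisfying (1) has $\|\hat x\|\le L-1$.

ii) If the algorithm stops in Step 1, then $\|\nabla\varphi(\hat x)\|\le\sigma$.

iii) If $P(\hat x)\le P(x_1)$ for some feasible point $x_1$ of PR, then the algorithm does not stop in Step 1, and $f(\hat x)\le f(x_1)+\sigma/4$.

iv) If it does not stop there, then $\|\hat u\|\lesssim1$ and, for all $z$,

$$z'W(\hat x,\hat u)z\ge\gamma\|z\|^2-\mu\|A_I(\hat x)z\|^2. \tag{2}$$

*Proof:* The function $f(x)-\gamma\|x\|^2$ varies by at most $3L$ on $D$. Hence, for $x,x_1\in D$,

$$P(x)\le P(x_1)\quad\text{implies}\quad\varphi(x)^4\le\varphi(x_1)^4+(\sigma/4)^4. \tag{3}$$

i) If $x\in D$ and $P(x)\le P(0)$, then (3) gives $h_i(x)\le\varphi(0)+\sigma/2$ for all $i$. Since $\varphi(0)\le\|h(0)_+\|$, Assumption 1 gives $\|x\|\le L-1$.

The gradient and Hessian of $P$ have a computable Lipschitz constant $\Gamma$ on $D$, with $1\le\Gamma\lesssim1$. Start at $0$ and take steps of length $\gamma/\Gamma\le1$ as follows. If $\|\nabla P\|>\gamma$, a step along $-\nabla P$ lowers $P$ by at least $\gamma^2/(2\Gamma)$. If the last condition in (1) fails, symmetric elimination applied to $\nabla^2P+\gamma\,\mathrm{Id}$ gives a unit vector $z$ with $z'\nabla^2Pz<-\gamma$. Choose its sign so that $\nabla P'z\le0$. A step along $z$ then lowers $P$ by at least $\gamma^3/(3\Gamma^2)$.

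By the first paragraph, all steps stay in $D$. Since $|P|\lesssim1$ on $D$, their number is $\lesssim1$.

ii) We have $\nabla P=\nabla f-2\gamma x+4\mu\varphi^3\nabla\varphi$. Therefore

$$\|\nabla\varphi(\hat x)\|\le\frac{2L}{4\mu(\sigma/4)^3}\le\sigma .$$

iii) Here $x_1\in D$ and $\varphi(x_1)=0$. Use (3) and $\gamma\|\hat x\|^2\le\sigma/4$.

iv) For $i\in I$ we have $0<h_i(\hat x)-\sigma/4\le1/4$, which bounds $\hat u$. Moreover

$$\nabla^2P(\hat x)=W(\hat x,\hat u)-2\gamma\,\mathrm{Id}+12\mu\sum_{i\in I}\big(h_i(\hat x)-\sigma/4\big)^2\nabla h_i(\hat x)\nabla h_i(\hat x)' .$$

Thus (2) follows from (1). ∎

The next lemma is the central one.

**Lemma 2**

Step 2 makes at most $6\nu\log_2\Lambda$ moves, and $\|\bar x-\hat x\|\le\Lambda^{-3}$. For all $y$ and $z$,

$$\Big|\sum_{i\in I}y_i\,z'\nabla^2h_i(\bar x)z\Big|\ \lesssim\ \frac1\Lambda\Big(\|y\|+\frac{\|A'y\|}{\varepsilon}\Big)\Big(\|z\|+\frac{\|Az\|}{\varepsilon}\Big)\|z\|. \tag{4}$$

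*Proof:* The matrix $K(d)$ is symmetric. Its square is block diagonal, with blocks $\varepsilon^2\mathrm{Id}+GG'$ and $\varepsilon^2\mathrm{Id}+G'G$. Hence, for every $d$,

$$\|K(d)^{-1}\|\le1/\varepsilon,\qquad|\det K(d)|\ge\varepsilon^\nu. \tag{5}$$

For $\|d\|\le1$ we also have $|\det K(d)|\le\Lambda^\nu$.

Each move has length at most $\nu r$. For large $k_0$ we have $\nu(6\nu\log_2\Lambda+1)\le\Lambda$, so $\|d\|\le\Lambda r=\Lambda^{-3}$ during the first $\lfloor6\nu\log_2\Lambda\rfloor+1$ moves. If that many moves occurred, the determinant would exceed $\Lambda^{6\nu}\varepsilon^\nu=\Lambda^\nu$ in modulus, which is impossible. This proves the first two assertions.

Now let $d$ be the final vector and write $G=G(d)$, $K=K(d)$, $\Delta=|\det K|$. Fix $j$. Then

$$K(d+tre_j)=K+trE,\qquad E=\begin{pmatrix}0&H\\H'&0\end{pmatrix},$$

where $H$ has rows $e_j'\nabla^2h_i(\hat x)$. For $p,q\in E^\nu$ define

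$$\pi_0(t)=\det(K+trE),\qquad\pi_1(t)=\pi_0(t)\;p'(K+trE)^{-1}q .$$

By Cramer's rule, both are polynomials of degree at most $\nu$. By the stopping rule and (5), at all integers $k$ with $|k|\le\nu$,

$$|\pi_0(k)|\le2\Delta,\qquad|\pi_1(k)|\le2\Delta\|p\|\|q\|/\varepsilon .$$

For a polynomial $\pi$ of degree at most $2\nu$, Lagrange interpolation at these integers gives

$$\frac{d\pi}{dt}(0)=\sum_{k=1}^{\nu}\frac{(-1)^{k+1}(\nu!)^2}{k\,(\nu-k)!\,(\nu+k)!}\big(\pi(k)-\pi(-k)\big),$$

and each coefficient has modulus at most one. The derivatives of $\pi_0$ and $\pi_1$ at $0$ are therefore bounded by $4\nu\Delta$ and $4\nu\Delta\|p\|\|q\|/\varepsilon$, respectively. Differentiating $\pi_1/\pi_0$ at $0$ and using (5), we obtain

$$r\,|p'K^{-1}EK^{-1}q|\le8\nu\|p\|\|q\|/\varepsilon .$$

Choose

$$p=K\binom y0=\binom{\varepsilon y}{G'y},\qquad q=K\binom0z=\binom{Gz}{-\varepsilon z}.$$

Then $p'K^{-1}EK^{-1}q=y'Hz$. Since $\varepsilon/r=1/\Lambda$,

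$$\Big|\sum_{i\in I}y_i\,e_j'\nabla^2h_i(\hat x)z\Big|\le\frac{8\nu}{\Lambda}\Big(\|y\|+\frac{\|G'y\|}\varepsilon\Big)\Big(\|z\|+\frac{\|Gz\|}\varepsilon\Big).$$

Multiply by $|z_j|$ and sum over $j$. Finally, $\|G-A\|\lesssim\|d\|^2\le\varepsilon/\Lambda$, and the Hessians at $\hat x$ and $\bar x$ differ by $O(\Lambda^{-3})$. This gives (4). ∎

We compare $v$ with the vector $w$ defined by

$$w_i=\hat u_i+2\eta\quad(i\in B),\qquad w_i=\hat u_i+\eta\quad(i\in I\setminus B).$$

**Lemma 3**

Step 3a makes at most $m$ deletions, and Step 3b makes at most $m\log_2(L/\varepsilon)$ changes. Furthermore:

i) $\|v\|+\|w\|\lesssim1$ and $\|A'(v-w)\|\lesssim\varepsilon$.

ii) $\|y\|\lesssim\varepsilon^{-2}\|A_B'y\|$ for all $y$.

iii) $\|Az\|\lesssim\varepsilon\|z\|+\varepsilon^{-2}\|A_Bz\|$ for all $z$.

*Proof:* The bound for Step 3a is clear. In Step 3b the vectors $a_i$, $i\in B$, remain independent. Let $V(B)$ be the volume of the parallelepiped that they span. Each change more than doubles $V(B)/\varepsilon^{|B|}$, and this quantity never exceeds $(L/\varepsilon)^m$ times its initial value. This bounds the number of changes.

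i) In Step 3a the vector $u$ stays nonnegative and supported on $S$, and $\|u\|_1$ never increases. The negative components of $y$ have total modulus at least $1/2$, so $t\le2\|u\|_1\lesssim1$. Hence $A'u$ changes by $O(\varepsilon)$ in all. The total change in $u$ is exactly $v-w$.

ii) Put $T=B\setminus S$. The stopping rule of Step 3b gives $\|A_B'y\|\ge(\varepsilon/2)\|y_T\|_\infty$. That of Step 3a gives

$$\varepsilon\|y_S\|_\infty\le\|A_S'y_S\|\le\|A_B'y\|+mL\|y_T\|_\infty .$$

Together these prove (ii).

iii) Write $z=z_0+z_1$, where $A_Bz_0=0$ and $z_1$ is in the range of $A_B'$. Every $a_i$, $i\in I$, lies within $2\varepsilon$ of that range, so $|a_i'z_0|\le2\varepsilon\|z\|$. By (ii), $\|z_1\|\lesssim\varepsilon^{-2}\|A_Bz\|$. ∎

**Lemma 4**

i) $c=\nabla P(\hat x)+2\gamma\hat x+A_I(\hat x)'(w-\hat u)+O(\Lambda^{-3})$.

ii) $z'W(\bar x,w)z\ge(\gamma/2)\|z\|^2-2\mu\|Az\|^2$ for all $z$.

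iii) $z'W(\bar x,v)z\ge(\gamma/4)\|z\|^2$ whenever $\|Az\|\le\Lambda^{1/2}\varepsilon\|z\|$.

*Proof:*

i) By Lemma 3(i), $c=\nabla f(\bar x)+A'w+O(\varepsilon)$. Replace $\bar x$ by $\hat x$, at a cost of $O(\Lambda^{-3})$, and use

$$\nabla P(\hat x)=\nabla f(\hat x)-2\gamma\hat x+A_I(\hat x)'\hat u .$$

ii) We have

$$\|W(\bar x,w)-W(\hat x,\hat u)\|\le2\eta mL+O(\Lambda^{-3})=\gamma/4+O(\Lambda^{-3})$$

and $\|A_I(\hat x)z\|^2\le2\|Az\|^2+O(\Lambda^{-6})\|z\|^2$. Now apply (2).

iii) Use (4) with $y=v-w$. By Lemma 3(i) the first bracket is $\lesssim1$, so

$$|z'(W(\bar x,v)-W(\bar x,w))z|\lesssim\Lambda^{-1/2}\|z\|^2 .$$

Also $2\mu\|Az\|^2\lesssim\Lambda^{-9}\|z\|^2$. The assertion follows from (ii). ∎

These estimates give the main result.

**Theorem 1**

Let Assumption 1 hold and let $0<\sigma\le1$. With the procedure $\Psi$ of Lemma 1, the algorithm ends after work polynomial in $n+m+L+1/\sigma$, in one of two ways.

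i) It stops in Step 1 at an infeasible point $\hat x$ with $\|\nabla\varphi(\hat x)\|\le\sigma$.

ii) It returns $c$ and $b$ with $\|c\|\le\sigma/2$ and $\sigma/8\le b_i\le3\sigma/4$ for all $i$, together with a nondegenerate solution $\bar x$ of $\mathrm{PR}(c,b)$ with margin $\Lambda^{-20}$, active set $B$ and multipliers $v$.

If the starting point is feasible, then (ii) occurs and $f(\bar x)\le f(0)+\sigma$.

For any other $\Psi$ satisfying (1) the same conclusions hold, apart from the cost of Step 1. Steps 2 to 4 need evaluations only at $\hat x$ and $\bar x$, and their work is polynomial in $n+m+\log N$.

*Proof:* The work bounds follow from Lemmas 1 to 3. Alternative (i) is Lemma 1(ii). The statement about a feasible start follows from Lemma 1(iii) and $\|\bar x-\hat x\|\le\Lambda^{-3}$.

Suppose the algorithm reaches Step 4. By Lemma 4(i),

$$\|c\|\le\gamma+2\gamma L+\gamma/4+O(\Lambda^{-3})\le\sigma/2 .$$

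We have $h_i(\bar x)=h_i(\hat x)+O(\Lambda^{-3})$, where $h_i(\hat x)\in(\sigma/4,\sigma/2]$ for $i\in I$ and $h_i(\hat x)\le\sigma/4$ otherwise. This gives the bounds on $b$. It also shows that every constraint outside $B$ has slack at least $\beta=\Lambda^{-20}$.

The Kuhn–Tucker equations hold by the definition of $c$ and $b$, and $v_i\ge\eta$ on $B$. Condition (a) is Lemma 3(ii). If $A_Bz=0$, then $\|Az\|\lesssim\varepsilon\|z\|$ by Lemma 3(iii), so Lemma 4(iii) gives condition (c). ∎

## 5) QUADRATIC RATE OF CONVERGENCE

We now show that the output of the algorithm serves a whole ball of problems. For data $(\tilde c,\tilde b)$ and $\zeta=(x,p)$ put

$$F(\zeta)=\big(\nabla f(x)+A_B(x)'p-\tilde c,\ \ h_B(x)-\tilde b_B\big).$$

The second phase is Newton's iteration

$$\zeta_0=(\bar x,v_B),\qquad\zeta_{j+1}=\zeta_j-\nabla F(\zeta_j)^{-1}F(\zeta_j). \tag{6}$$

As in [3], only linearized equality constraints occur. Each step costs one evaluation and one linear system.

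**Theorem 2**

Suppose that alternative (ii) of Theorem 1 occurs and that $\|(\tilde c,\tilde b)-(c,b)\|\le\rho=\Lambda^{-100}$.

i) $F$ has exactly one zero $\zeta^*=(x^*,p^*)$ within $\Lambda^{-23}$ of $\zeta_0$, and $\|\zeta^*-\zeta_0\|\le2\Lambda^{-79}$.

ii) The iteration (6) is well defined, and

$$\|\zeta_{j+1}-\zeta^*\|\le\Lambda^{22}\|\zeta_j-\zeta^*\|^2,\qquad\|\zeta_j-\zeta^*\|\le2^{-2^j}.$$

iii) $x^*$ is a nondegenerate solution of $\mathrm{PR}(\tilde c,\tilde b)$ with margin $\Lambda^{-21}$ and active set $B$.

*Proof:* Write $J=\nabla F(\zeta_0)$ and $W=W(\bar x,v)$. Suppose that

$$Wz+A_B'y=g_1,\qquad A_Bz=g_2,$$

and split $z=z_0+z_1$ as in Lemma 3. Then $\|z_1\|\lesssim\varepsilon^{-2}\|g_2\|$. By Lemmas 3(iii) and 4(iii),

$$(\gamma/4)\|z_0\|^2\le z_0'Wz_0=z_0'(g_1-Wz_1).$$

Hence $\|z\|\lesssim\varepsilon^{-2}\|g\|$, and Lemma 3(ii) gives $\|y\|\lesssim\varepsilon^{-4}\|g\|$. Thus $J$ is invertible and $\|J^{-1}\|\le\Lambda^{21}$.

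Let $Z$ be the closed ball of radius $\Lambda^{-23}$ about $\zeta_0$. On $Z$ the matrix $\nabla F$ has Lipschitz constant at most $\Lambda$, so $\|\mathrm{Id}-J^{-1}\nabla F\|\le1/2$ there. Since $\|F(\zeta_0)\|\le\rho$, the map $\zeta\mapsto\zeta-J^{-1}F(\zeta)$ is a contraction of $Z$ into itself. Its fixed point lies within $2\Lambda^{21}\rho$ of $\zeta_0$. This proves (i).

On $Z$ we have $\|\nabla F^{-1}\|\le2\Lambda^{21}$. Taylor's formula then gives the first inequality in (ii). Since $\Lambda^{22}\|\zeta_0-\zeta^*\|\le1/2$, the errors decrease, the iterates stay in $Z$, and the second inequality follows.

In passing from $(\zeta_0,c,b)$ to $(\zeta^*,\tilde c,\tilde b)$, the multipliers, slacks, gradients and Hessians change by $O(\Lambda^{-79})$. Conditions (a) and (b) therefore persist. If $A_B(x^*)z=0$, then $\|A_Bz\|\lesssim\Lambda^{-79}\|z\|$, and so $\|Az\|\lesssim\varepsilon\|z\|$ by Lemma 3(iii). Lemma 4(iii) now gives (c). ∎

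The last theorem shows that Steps 2 to 4 also preserve global optimality.

**Theorem 3**

Let Assumption 1 hold and let PR be feasible. Suppose that $\Psi$ returns a global minimizer $\hat x$ of $P$ on $D$. Then alternative (ii) of Theorem 1 occurs, and for every $(\tilde c,\tilde b)$ as in Theorem 2 the point $x^*$ is the unique global minimizer of $\mathrm{PR}(\tilde c,\tilde b)$.

Consequently, for each $\sigma\in(0,1]$, the set

$$\{(\tilde c,\tilde b)\mid\|\tilde c\|\le\sigma,\ 0\le\tilde b_i\le\sigma\ \text{for all } i\}$$

contains a ball of radius $N^{-100k_0}$ on which the global minimizer is unique, has a constant active set, and is nondegenerate with margin $N^{-21k_0}$.

*Proof:* By the proof of Lemma 1(i), $\hat x$ is interior to $D$. Hence $\nabla P(\hat x)=0$ and (1) holds. By Lemma 1(iii) the algorithm reaches Step 4.

The feasible set of $\mathrm{PR}(\tilde c,\tilde b)$ is a compact subset of $D$ containing $x^*$. Let $\xi$ be a global minimizer, and put $\ell(x)=f(x)-c'x$ and $z=\xi-\bar x$. Comparison with $x^*$ gives

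$$\ell(\xi)\le\ell(x^*)+2L\rho\le\ell(\bar x)+\Lambda^{-78}. \tag{7}$$

We prove that $\xi=x^*$ in three stages.

*First, $\|z\|\lesssim\Lambda^{-1}$.* Let $e=\xi-\hat x$. Feasibility of $\xi$ gives

$$h_i(\xi)\le\max\{h_i(\hat x),\sigma/4\}+O(\Lambda^{-2})\qquad\text{for all } i.$$

So $\varphi(\xi)^4\le\varphi(\hat x)^4+O(\Lambda^{-2})$, and $P(\xi)\ge P(\hat x)$ yields

$$f(\xi)-f(\hat x)\ge2\gamma\hat x'e+\gamma\|e\|^2-O(\Lambda^{-2}).$$

For $i\in I$, Taylor's formula gives $\nabla h_i(\hat x)'e\le(L/2)\|e\|^2+O(\Lambda^{-2})$. Since $0\le w_i-\hat u_i\le2\eta$, Lemma 4(i) implies

$$c'e\le2\gamma\hat x'e+(\gamma/8)\|e\|^2+O(\Lambda^{-2}).$$

Hence $\ell(\xi)-\ell(\hat x)\ge(\gamma/2)\|e\|^2-O(\Lambda^{-2})$. Together with (7) and $\|\bar x-\hat x\|\le\Lambda^{-3}$, this proves the claim.

*Second, $\|z\|<\Lambda^{-38}$.* Put $s=h_I(\bar x)-h_I(\xi)$, so that $s=-Az+O(\|z\|^2)$. Feasibility gives $s_i\ge-2\beta$ on $I$ and $s_i\ge-\rho$ on $B$. For $q=v$ or $q=w$, expanding $\ell+q'h_I$ at $\bar x$ gives

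$$\ell(\xi)-\ell(\bar x)=q's+(q-v)'Az+\tfrac12z'W(\bar x,q)z+O(\|z\|^3). \tag{8}$$

Take $q=w$. Since $w_i\ge\eta$ on $I$, we have $w's\ge\eta\|s\|-O(\beta)$. By (7) and Lemmas 3(i) and 4(ii),

$$\eta\|s\|+(\gamma/4)\|z\|^2\lesssim\beta+\varepsilon\|z\|+\|s\|^2+\|z\|^3 .$$

Because $\|s\|\lesssim\|z\|\lesssim\Lambda^{-1}$, the last two terms can be absorbed on the left. It follows that

$$\|Az\|\lesssim\|s\|+\|z\|^2\lesssim\beta+\varepsilon\|z\|. \tag{9}$$

Now suppose that $\|z\|\ge\Lambda^{-38}$, and take $q=v$ in (8). Since $v's\ge\eta\|s_B\|-O(\rho)$,

$$\eta\|s_B\|+\tfrac12z'W(\bar x,v)z\lesssim\Lambda^{-78}+\|z\|^3\lesssim\|z\|^2/\Lambda. \tag{10}$$

In particular $\|s_B\|\lesssim\|z\|^2$, and hence $\|A_Bz\|\lesssim\|z\|^2$.

If $\|z\|\ge\varepsilon^3$, then (9) and $\beta=\varepsilon^4$ give $\|Az\|\lesssim\varepsilon\|z\|$. If $\|z\|<\varepsilon^3$, then Lemma 3(iii) gives the same bound. In either case Lemma 4(iii) shows that the left side of (10) is at least $(\gamma/8)\|z\|^2$. This is a contradiction.

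*Third, $\xi=x^*$.* Since $\|z\|<\Lambda^{-38}$, the constraints outside $B$ are inactive at $\xi$, and Lemma 3(ii) remains valid for $A_B(\xi)$. Hence $\xi$ has Kuhn–Tucker multipliers $p\ge0$, indexed by $B$, with

$$\nabla f(\xi)+A_B(\xi)'p=\tilde c .$$

Subtracting the corresponding equation at $\bar x$ gives

$$\|p-v_B\|\lesssim\varepsilon^{-2}(\|z\|+\rho)\lesssim\Lambda^{-28}.$$

Thus $p>0$, and all constraints in $B$ are active at $\xi$. Therefore $(\xi,p)$ is a zero of $F$ within $\Lambda^{-23}$ of $\zeta_0$. By Theorem 2(i), $\xi=x^*$.

The final assertion follows from Theorems 1 and 2, because $P$ attains its minimum on $D$. ∎

## 6) EXAMPLES

The first example shows why Step 2 is needed.

**Example 1.** Consider

$$\min\{x_1^2+x_2^2+x_3\mid 4x_1x_2-x_3\le0,\ \ -4x_1x_2-x_3\le0\},$$

with a distant ball constraint added to satisfy Assumption 1. From the origin, the procedure of Lemma 1 stays on the axis $x_1=x_2=0$, where the two constraint gradients coincide.

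Linear independence on that axis requires one constraint to be relaxed. For small $c$ the other then has a multiplier near $1$, and the reduced Hessian is close to

$$\begin{pmatrix}2&\pm4\\ \pm4&2\end{pmatrix},$$

which is indefinite. Thus no small perturbation makes a point of the axis near the origin a nondegenerate solution.

Step 2 leaves the axis. At a point $(r,0,x_3)$, for instance, the gradients $(0,\pm4r,-1)$ are independent. Both constraints can be kept, and with multipliers near $1/2$ the reduced Hessian is positive.

The second example shows that equality constraints must be relaxed to intervals. This is so even if they have independent gradients everywhere and are solvable for every right-hand side.

**Example 2.** Let $n=2^{k+1}-1$ and define $g:E^n\to E^n$ by $g_1(x)=x_1$ and

$$g_{2j}(x)=x_{2j}-\cos(nx_j),\qquad g_{2j+1}(x)=x_{2j+1}-\sin(nx_j),\qquad1\le j<2^k .$$

The system $g(x)=b$ is triangular and has exactly one solution for every $b$, with $|x_i-b_i|\le1$. The constraints $\pm g_i(x)\le0$, together with any linear objective of unit norm, satisfy Assumption 1 with $L$ polynomial in $n$.

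At any point $x$, let $z$ solve $\nabla g(x)z=e_1$. Then $z_1=1$ and

$$z_{2j}^2+z_{2j+1}^2=n^2z_j^2 ,$$

so $\|z\|\ge n^k$. The least singular value of the Jacobian is therefore at most $n^{1-\log_2(n+1)}$ at every point.

No choice of right-hand side gives this family of equality systems an inverse polynomial margin. Once each equation is relaxed to an interval, Theorems 1 and 3 give such a margin. The freedom to leave some constraints inactive is thus essential to the polynomial bound.

## REFERENCES

[1] Ahmadi, A.A. and Zhang, J., "On the complexity of finding a local minimizer of a quadratic function over a polytope", Mathematical Programming, 195, 2022, pp. 783-792.

[2] Andreani, R., Haeser, G., Ramos, A. and Silva, P.J.S., "A second-order sequential optimality condition associated to the convergence of optimization algorithms", IMA Journal of Numerical Analysis, 37, 2017, pp. 1902-1929.

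[3] Best, M.J., Bräuninger, J., Ritter, K. and Robinson, S.M., "A globally and quadratically convergent algorithm for general nonlinear programming problems", Technical Summary Report 1973, Mathematics Research Center, University of Wisconsin-Madison, 1979.

[4] Cartis, C., Gould, N.I.M. and Toint, Ph.L., "Evaluation complexity of algorithms for nonconvex optimization", SIAM, Philadelphia, 2022.

[5] Cartis, C. and Yan, Y., "Active-set prediction for interior point methods using controlled perturbations", Computational Optimization and Applications, 63, 2016, pp. 639-684.

[6] Cortild, D. and Cartis, C., "From worst-case to smoothed complexity in continuous optimization", arXiv:2611.14282, 2026.

[7] Drusvyatskiy, D., Ioffe, A.D. and Lewis, A.S., "Generic minimizing behavior in semialgebraic optimization", SIAM Journal on Optimization, 26, 2016, pp. 513-534.

[8] Everett, H., "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources", Operations Research, 11, 1963, pp. 399-417.

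[9] Fearnley, J., Goldberg, P.W., Hollender, A. and Savani, R., "The complexity of computing KKT solutions of quadratic programs", Proceedings of STOC, 2024; arXiv:2311.13738.

[10] Fiacco, A.V. and McCormick, G.P., "Nonlinear programming: sequential unconstrained minimization techniques", Wiley, New York, 1968.

[11] Flanders, H., "On spaces of linear transformations with bounded rank", Journal of the London Mathematical Society, 37, 1962, pp. 10-16.

[12] Gu, M. and Eisenstat, S.C., "Efficient algorithms for computing a strong rank-revealing QR factorization", SIAM Journal on Scientific Computing, 17, 1996, pp. 848-869.

[13] LeVeque, R.J. and Trefethen, L.N., "On the resolvent condition in the Kreiss matrix theorem", BIT, 24, 1984, pp. 584-591.

[14] Lu, S., Razaviyayn, M., Yang, B., Huang, K. and Hong, M., "Finding second-order stationary points efficiently in smooth nonconvex linearly constrained optimization problems", Advances in Neural Information Processing Systems, 33, 2020.

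[15] Megiddo, N., "On finding primal- and dual-optimal bases", ORSA Journal on Computing, 3, 1991, pp. 63-65.

[16] Robinson, S.M., "A quadratically-convergent algorithm for general nonlinear programming problems", Mathematical Programming, 3, 1972, pp. 145-156.

[17] Robinson, S.M., "Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms", Mathematical Programming, 7, 1974, pp. 1-16.

[18] Spingarn, J.E. and Rockafellar, R.T., "The generic nature of optimality conditions in nonlinear programming", Mathematics of Operations Research, 4, 1979, pp. 425-430.

[19] Wright, S.J., "An algorithm for degenerate nonlinear programming with rapid local convergence", SIAM Journal on Optimization, 15, 2005, pp. 673-696.

[20] Yomdin, Y., "The geometry of critical and near-critical values of differentiable mappings", Mathematische Annalen, 264, 1983, pp. 495-515.
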